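\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\df}{\mathrm{def}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\tin}{\mathsf{tree}\textnormal{-}\alpha}
\newcommand{\pin}{\mathsf{path}\textnormal{-}\alpha}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}

\title{The Value of a Lottery in Fair Allocation\\ under Conflict Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible items to $k$ agents with additive profits when every bundle must be an independent set of a conflict graph.
Without conflicts, every lottery over allocations can be replaced by a single allocation that gives each agent her expected profit, up to the profit of her best item.
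We ask for which conflict graphs this remains true up to a bounded number of such items.
We prove that, for every fixed $k\ge 2$, a hereditary graph class has this property if and only if the pathwidth of its members is bounded by a function of their clique number.
The same characterization holds if only the profit of the worst-off agent is compared.
We also determine the worst-case loss on $n$ items up to absolute constant factors, for $k\ge2$ and $n$ at least a fixed polynomial in the other parameters.
It is $\Theta(k\ell)$ for path-independence number at most $\ell$, $\Theta(k\ell\log n)$ for tree-independence number at most $\ell$, $\Theta(\sqrt{kn})$ for planar graphs, and $\Theta(n)$ for convex bipartite graphs and for graphs of clique-width two.
\end{abstract}

\bigskip\noindent
\textbf{Keywords:} fair division; conflict graph; partial coloring; randomized allocation; pathwidth; tree-independence number.

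\bigskip\noindent
\textbf{Mathematics Subject Classification (2020):} 91B32, 05C75, 05C69, 90C27, 90C29.

\section{Introduction}

When indivisible items cannot be divided evenly, a common remedy is to draw the allocation at random.
A lottery, however, is fair only in expectation, so one would like to know how much is lost by committing to a single allocation.
For additive profits and no further constraints the loss is small.
Bez\'akov\'a and Dani~\cite{BD} showed that the expected profits of any lottery can be attained simultaneously by one allocation, up to one item per agent.

We consider this question in the presence of a \emph{conflict graph}, whose edges join items that no agent may hold together.
Max-min fair allocation in this model was introduced by Chiarelli et al.~\cite{C1}.
Chiarelli, Krnc, Milani\v{c}, Pferschy, and Schauer~\cite{C2} solved it in pseudo-polynomial time, for a constant number of agents, on convex bipartite graphs, graphs of bounded clique-width, and graphs of bounded tree-independence number.
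All three algorithms compute the same object, the set of \emph{profit profiles} of feasible allocations.
Its convex hull is exactly the set of expected profit vectors of lotteries.
This suggests a question about the shape of that set:
\begin{quote}
\emph{For which conflict graphs is the set of profit profiles almost convex, so that a lottery is worth only a few items?}
\end{quote}
We answer this question for all hereditary graph classes.
The dividing line differs from the algorithmic one: none of the three families treated in~\cite{C2} has the property, and neither does the class of forests.

We are not aware of earlier work on this question.
Much of the research on fair division with conflicts concerns envy and maximin shares (see, e.g.,~\cite{Eq,HH}), and lotteries have been studied under quota and matroid constraints (e.g.,~\cite{BCKM,CES}).
The closest work in method is on budgeted matchings.
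Berger et al.~\cite{BBGS} and Grandoni et al.~\cite{GRSZ} patch matchings together while preserving several linear objectives up to a few edges, the latter by a topological splitting theorem.
Topological methods were also used by Aharoni et al.~\cite{Ah} to find representative independent sets in paths.
De Berg, Jansen, and Mukherjee~\cite{BJM} used pathwidth to bound the loss incurred when one independent set is gradually transformed into another.

\subsection{Problem statement and results}

Let $G=(V,E)$ be a conflict graph with $n$ vertices and let $p_1,\dots,p_k\colon V\to[0,1]$ be profit functions.
Thus losses are measured in units of the largest profit of an item.
As in~\cite{C1,C2}, an allocation is a \emph{partial $k$-coloring} $X=(X_1,\dots,X_k)$, that is, a $k$-tuple of pairwise disjoint independent sets.
Its \emph{profit profile} is $(p_1(X_1),\dots,p_k(X_k))$, where $p_j(X_j)=\sum_{v\in X_j}p_j(v)$.
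A \emph{lottery profile} is a convex combination of profit profiles.
The \emph{satisfaction level} of a profile of either kind is its smallest coordinate.

\begin{definition}
The \emph{convexity defect} $\df_k(G)$ is the least $D\ge0$ such that, for all profit functions $p_1,\dots,p_k\colon V\to[0,1]$ and every lottery profile $q$, some partial $k$-coloring $X$ satisfies $p_j(X_j)\ge q_j-D$ for all $j$.

The \emph{lottery gap} $\gap_k(G)$ is the supremum, over all such profit functions, of the largest satisfaction level of a lottery profile minus the largest satisfaction level of a profit profile.
\end{definition}

The lottery gap is the most that randomization can add to the optimum of the problem \textsc{Fair $k$-Division Under Conflicts} of~\cite{C1,C2}.
Clearly $\gap_k(G)\le\df_k(G)\le n$, and the result of~\cite{BD} says that $\df_k(G)\le1$ for edgeless $G$.
Using zero profits, we see that $\df_k(G)$ is nondecreasing in $k$ and does not increase when vertices are deleted.

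A hereditary class has \emph{clique-bounded pathwidth} if there is a nondecreasing function $f$ such that $\pw(G)\le f(\omega(G))$ for all its members, where $\pw$ denotes pathwidth and $\omega$ the clique number.
Our main result, Theorem~\ref{thm:main}, states that for every $k\ge2$ each of $\df_k$ and $\gap_k$ is bounded on a hereditary class if and only if the class has clique-bounded pathwidth.
In particular, if lotteries have bounded value for two agents, then they have bounded value for every fixed number of agents.

Sufficiency follows from a rounding theorem proved in Section~\ref{sec:path}.
Necessity is proved in Section~\ref{sec:her}.
There we construct a two-agent instance inside each of the obstructions to bounded pathwidth found by Chudnovsky, Hajebi, and Spirkl~\cite{CHS}, other than complete graphs.
In Section~\ref{sec:tight} we prove the tight bounds in Table~\ref{tab}.
In Section~\ref{sec:bip} we show that the defect of every bipartite graph is at least linear in its treewidth, up to an additive constant.

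\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Conflict graphs with at most $n$ vertices & Largest value of $\df_k$\\
\hline
Path-independence number at most $\ell$ & $\Theta(k\ell)$\\
\quad interval graphs & $\Theta(k)$\\
Tree-independence number at most $\ell$ & $\Theta(k\ell\log n)$\\
\quad forests; chordal graphs & $\Theta(k\log n)$\\
Planar graphs & $\Theta(\sqrt{kn})$\\
Convex bipartite graphs; clique-width at most $2$ & $\Theta(n)$\\
\hline
\end{tabular}
\caption{The bounds of Theorem~\ref{thm:tight}. They hold for $k\ge2$, $\ell\ge1$, and $n\ge(8k\ell)^6$, with $\ell=1$ in rows where $\ell$ does not appear. All implied constants are absolute.}\label{tab}
\end{table}

\subsection{Definitions and notation}

Graphs are finite and simple, logarithms are binary, and $[k]=\{1,\dots,k\}$.
A class is \emph{hereditary} if it is closed under taking induced subgraphs.
Two vertex sets are \emph{anticomplete} if they are disjoint and no edge joins them.
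We write $\partial_H(U)$ for the set of edges of $H$ with exactly one end in $U$.
The complete binary tree of height $h$ is denoted by $T_h$; it has $2^{h+1}-1$ nodes.

A \emph{tree decomposition} of $G$ assigns a set of vertices, called a \emph{bag}, to each node of a tree.
Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree.
If the tree is a path, we speak of a \emph{path decomposition}.
The treewidth $\tw(G)$ and the pathwidth $\pw(G)$ are the least $w$ for which a decomposition of the respective kind has bags of size at most $w+1$.
The \emph{tree-independence number} $\tin(G)$ and the \emph{path-independence number} $\pin(G)$ are the least $\ell$ for which a decomposition of the respective kind has no independent set of size $\ell+1$ inside a bag.
Chordal graphs have $\tin\le1$ and interval graphs have $\pin\le1$.

\section{Graphs of bounded path-independence number}\label{sec:path}

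The rounding theorem needs path decompositions only for subgraphs that can be covered by two allocations.
This will matter in Section~\ref{sec:her}, because clique-bounded pathwidth does not imply bounded path-independence number~\cite{Awe}.

\begin{theorem}\label{thm:upper}
Let $k,\ell\ge1$. If every $2k$-colorable induced subgraph $H$ of $G$ satisfies $\pin(H)\le\ell$, then $\df_k(G)\le4k\ell$.
\end{theorem}

We use the theorem of Hobby and Rice~\cite{HR}: for integrable real functions $f_1,\dots,f_k$ on a bounded interval, there is a $\{-1,1\}$-valued step function $\sigma$ with at most $k$ break points such that $\int\sigma f_j=0$ for all $j\in[k]$.

The plan is to view a lottery as a list of allocations and to halve the list repeatedly by splicing its members in pairs.
Splicing follows the idea of~\cite{GRSZ}, and repeated halving follows Lov\'asz, Spencer, and Vesztergombi~\cite{LSV}.
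All pairs of one round are spliced with $k$ cuts in total, which makes the final bound linear in $k$.

\begin{lemm}\label{lem:halve}
Let $G$ be as in Theorem~\ref{thm:upper}. For any partial $k$-colorings $X^1,Y^1,\dots,X^m,Y^m$ there are partial $k$-colorings $Z^1,\dots,Z^m$ such that, for all $j\in[k]$,
\[
\sum_{i=1}^m p_j(Z^i_j)\ \ge\ \frac12\sum_{i=1}^m\bigl(p_j(X^i_j)+p_j(Y^i_j)\bigr)-2k\ell .
\]
\end{lemm}

\begin{proof}
Let $H_i$ be the subgraph induced by the vertices colored in $X^i$ or $Y^i$.
It is $2k$-colorable, so it has a path decomposition in which every bag has independence number at most $\ell$.
List the vertices of $H_i$ in order of the first bag containing them, breaking ties arbitrarily.
Concatenate the $m$ lists, and represent the entries $(i,v)$ by consecutive unit intervals.
On the interval of $(i,v)$, let
\[
f_j=p_j(v)\bigl(\mathbf 1[v\in X^i_j]-\mathbf 1[v\in Y^i_j]\bigr).
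\]
Take $\sigma$ from the Hobby--Rice theorem, and let $\theta_{i,v}$ be the length of the part of this interval on which $\sigma=1$.
The equation $\int\sigma f_j=0$ becomes
\begin{equation}\label{eq:half}
\sum_{(i,v)}p_j(v)\Bigl(\theta_{i,v}\mathbf 1[v\in X^i_j]+(1-\theta_{i,v})\mathbf 1[v\in Y^i_j]\Bigr)
=\frac12\sum_{i=1}^m\bigl(p_j(X^i_j)+p_j(Y^i_j)\bigr).
\end{equation}

For each break point, \emph{mark} one entry whose closed interval contains it.
For each marked entry $(i,v)$, discard all entries $(i,u)$ such that $u$ lies in the first bag of $H_i$ containing $v$.
Every surviving entry is unmarked, so it has $\theta_{i,v}\in\{0,1\}$.
Let $Z^i$ agree with $X^i$ on the surviving vertices with $\theta_{i,v}=1$ and with $Y^i$ on those with $\theta_{i,v}=0$.
All other vertices stay uncolored.

To see that $Z^i$ is a partial $k$-coloring, it suffices to show that adjacent surviving vertices $u,w$ of $H_i$ have $\theta_{i,u}=\theta_{i,w}$.
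Suppose not, with $u$ listed before $w$.
Then a break point separates their intervals, so some marked entry $(i,v)$ is listed between them.
The first bag containing $u$ comes no later than the first bag $B$ containing $v$, and a bag containing both $u$ and $w$ comes no earlier than $B$.
Hence $u\in B$ and $(i,u)$ was discarded, a contradiction.

A bag of $H_i$ contains at most $\ell$ vertices of $X^i_j$ and at most $\ell$ vertices of $Y^i_j$.
Discarding at most $k$ bags therefore decreases the left side of~\eqref{eq:half} by at most $2k\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $q$ is the average profile of a list of $2^b$ partial $k$-colorings, with repetitions allowed.
Apply Lemma~\ref{lem:halve} $b$ times.
The round that produces $2^a$ colorings lowers each coordinate of the average by at most $2k\ell/2^a$.
The final coloring thus gives each agent $j$ at least $q_j-\sum_{a\ge0}2k\ell/2^a=q_j-4k\ell$.
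Such averages are dense in the set of lottery profiles, and there are finitely many partial $k$-colorings, so the conclusion holds for every lottery profile.
\end{proof}

\begin{coro}\label{cor:upper}
Let $G$ have $n$ vertices.
\begin{enumerate}[label=(\roman*)]
\item If $\tin(G)\le\ell$, then $\df_k(G)\le4k\ell(\log n+1)$.
\item If $G$ is planar, then $\df_k(G)=\mathcal O(\sqrt{kn})$.
\end{enumerate}
\end{coro}

\begin{proof}
(i) Every tree decomposition has a bag whose removal leaves components with at most $n/2$ vertices.
Construct path decompositions of the components recursively, concatenate them, and add the removed bag to every bag.
This standard construction gives $\pin(G)\le\ell(\log n+1)$, and the bound is inherited by induced subgraphs.

(ii) We may assume $k\le n$, since $\df_k(G)\le n$.
By Lipton and Tarjan~\cite{LT}, there is a set $Z$ of $\mathcal O(\sqrt{kn})$ vertices such that each component of $G-Z$ has at most $n/k$ vertices.
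A planar graph on $m$ vertices has pathwidth $\mathcal O(\sqrt m)$ (see~\cite{Bod}).
Theorem~\ref{thm:upper} now gives $\df_k(G-Z)=\mathcal O(k\sqrt{n/k})$.
Finally, $\df_k(G)\le|Z|+\df_k(G-Z)$.
\end{proof}

\section{Hereditary graph classes}\label{sec:her}

In this section we prove the characterization.

\begin{theorem}\label{thm:main}
For every hereditary graph class $\mathcal G$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal G$ has clique-bounded pathwidth.
\item For every $k\ge1$, $\df_k$ is bounded on $\mathcal G$.
\item For some $k\ge2$, $\gap_k$ is bounded on $\mathcal G$.
\end{enumerate}
\end{theorem}

Before the proof we recall the unavoidable induced subgraphs of graphs of large pathwidth.
An \emph{ample $(r,r)$-constellation} is a graph with an independent set $S$ of size $r$ such that:
\begin{itemize}
\item deleting $S$ leaves exactly $r$ components, each of which is a path;
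\item every vertex of $S$ has a neighbor on each of these paths;
\item no two vertices of $S$ have a common neighbor.
\end{itemize}
The following is contained in Theorem~2.1 of~\cite{CHS}.

\begin{theorem}[Chudnovsky, Hajebi, and Spirkl]\label{thm:chs}
For every $r\ge1$, every graph of sufficiently large pathwidth has an induced subgraph that is $K_{r+1}$, $K_{r,r}$, a subdivision of $T_{2r}$, the line graph of a subdivision of $T_{2r}$, or an ample $(r,r)$-constellation.
\end{theorem}

Complete bipartite graphs can be handled directly.

\begin{lemm}\label{lem:biclique}
If $k\ge2$, $m\ge1$, and $r\ge2(k-1)m$ are integers, then $\gap_k(K_{r,r})\ge m/2$.
\end{lemm}

\begin{proof}
Call the sides $L$ and $R$.
Agents $1$ and $2$ have profit $1$ on a common set of $2m$ vertices of $L$, and each has profit $1$ on a private set of $m$ vertices of $R$.
Every other agent has profit $1$ on a private set of $2m$ vertices of $R$.
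All remaining profits are zero.
Let a fair coin decide whether agent $1$ or agent $2$ takes the common set, while everybody else takes her private set.
This lottery has satisfaction level $3m/2$.
In a partial coloring, either the bundle of agent $1$ or of agent $2$ lies in $R$, or both bundles lie in $L$.
In each case one of the two agents gets at most $m$.
\end{proof}

The other three obstructions may be very sparse.
For them we exploit the fact that a binary tree cannot be split in certain proportions by cutting few edges.

\begin{definition}
A graph $H$ is \emph{$(s,g)$-rigid} if there is a real number $\tau\in[0,|V(H)|]$, called the \emph{target}, such that every $U\subseteq V(H)$ with $|\partial_H(U)|<s$ satisfies $\bigl||U|-\tau\bigr|\ge g$.
\end{definition}

The next lemma is a version of a known isoperimetric property of binary trees (see~\cite{HY}).
We include a proof to fix the constants.

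\begin{lemm}\label{lem:rigid}
For every integer $s\ge1$, the tree $T_{4s+4}$ is $(s,4^s)$-rigid.
\end{lemm}

\begin{proof}
Let $h=4s+4$ and $\tau=2^h/3$, and suppose that $|\partial_{T_h}(U)|<s$.
The indicator function of $U$ is a signed sum of at most $s$ indicator functions of complete subtrees: one below each cut edge, and possibly the whole tree.
Hence $|U|$ is within $s$ of a sum $x$ of at most $s$ signed powers of two.
By merging or cancelling equal powers, we may assume that the exponents are distinct.

Among the $s+1$ values $m\in\{h,h-2,\dots,h-2s\}$, there is one for which neither $m-1$ nor $m-2$ is an exponent.
Then $x$ is within $2^m/4$ of a multiple of $2^m$, whereas $\tau$ has distance at least $2^m/3$ from every such multiple.
Therefore
\[
\bigl||U|-\tau\bigr|\ \ge\ 2^{h-2s}/12-s\ =\ \tfrac43\cdot4^s-s\ \ge\ 4^s.\qedhere
\]
\end{proof}

The edges of a bipartite tree can be used to make one agent choose between its two sides.
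But line graphs of trees contain only paths as induced trees, and constellations may have many odd cycles.
We therefore distribute the edges of a tree between two agents.
Their choices are linked through items that both of them want.

\begin{definition}
An \emph{$h$-skeleton} in $G$ is a subtree $F$ of $G$, not necessarily induced, of maximum degree at most $3$, with two partitions of its vertex set.
\begin{enumerate}[label=(\roman*)]
\item The first consists of three sets $C,A_1,A_2$, each independent in $G$ and possibly empty, such that every edge of $F$ has an end in $C$.
A vertex of $C$ that has $F$-neighbors in both $A_1$ and $A_2$ is a \emph{switch}.
\item The second consists of \emph{cells} $V_t$, $t\in V(T_h)$, each connected in $F$, whose contraction turns $F$ into $T_h$.
Every cell contains a vertex of $C$ and at most two switches.
\end{enumerate}
\end{definition}

\begin{lemm}\label{lem:skeleton}
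If $s\ge1$ and $F$ is a $(4s+4)$-skeleton in $G$, then $\df_2(G[V(F)])\ge s/60$.
\end{lemm}

\begin{proof}
We define a lottery between two allocations.
Any allocation close to it in profit must follow one of the two on a set $U$ with small boundary, and the size of $U$ then contradicts rigidity.

\paragraph{The instance.}
Let $T=T_{4s+4}$ and $N=|V(T)|$, and let $\tau$ be the target from Lemma~\ref{lem:rigid}.
Choose $\mu\colon V(F)\to\{0,1,2\}$ that vanishes outside $C$, is positive on switches, and sums to $2$ on every cell.
For $i\in\{1,2\}$, let $E_i$ be the set of edges of $F$ between $C$ and $A_i$, and let $d_i(v)$ be the number of edges of $E_i$ at $v$.
Put $p_i(v)=d_i(v)+\mu(v)$.
These profits are at most $5$; we rescale them at the end.

The colorings $(C,A_2)$ and $(A_1,C)$ have profiles $(|E_1|+2N,|E_2|)$ and $(|E_1|,|E_2|+2N)$.
Thus
\[
q=\bigl(|E_1|+2\tau,\ |E_2|+2N-2\tau\bigr)
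\]
is a lottery profile.
Let $(X_1,X_2)$ be a partial $2$-coloring of $G[V(F)]$ with $p_i(X_i)\ge q_i-D$ for $i=1,2$.
It suffices to show that $D\ge s/12$.

Let $r_i$ be the number of edges of $E_i$ with no end in $X_i$, and let $Z=C\setminus(X_1\cup X_2)$.
Since $X_i$ is independent, $p_i(X_i)=|E_i|-r_i+\mu(X_i)$.
The two profit inequalities and their sum give
\begin{equation}\label{eq:three}
\mu(X_1)\ge2\tau-D,\qquad \mu(X_2)\ge2N-2\tau-D,\qquad r_1+r_2+\mu(Z)\le2D.
\end{equation}

\paragraph{A small cut in $F$.}
Define
\[
U=(A_1\setminus X_1)\cup(A_2\cap X_2)\cup(C\cap X_1)\cup\{v\in Z: d_1(v)=0\}.
\]
Since $C\cap X_1\subseteq C\cap U\subseteq C\setminus X_2$, the inequalities~\eqref{eq:three} yield $|\mu(U)-2\tau|\le D$.
Consider an edge $va\in E_i$ with $v\in C$ that has an end in $X_i$.
There are four cases.
\begin{itemize}
\item If $i=1$ and $v\in X_1$, then $a\notin X_1$, and both ends lie in $U$.
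\item If $i=1$ and $a\in X_1$, then $v\notin X_1$ and $d_1(v)>0$, and neither end lies in $U$.
\item If $i=2$ and $v\in X_2$, then $a\notin X_2$, and neither end lies in $U$.
\item If $i=2$ and $a\in X_2$, then $a\in U$ and $v\notin X_2$. So $v\in U$ unless $v$ is a switch in $Z$.
\end{itemize}
There are at most $\mu(Z)$ switches in $Z$, each incident with at most two edges of $E_2$.
Hence $|\partial_F(U)|\le r_1+r_2+2\mu(Z)\le4D$.

\paragraph{A small cut in $T$.}
Let $U'=\{t:V_t\subseteq U\}$, and call a cell \emph{split} if it meets both $U$ and its complement.
Every split cell contains an edge of $\partial_F(U)$.
Every edge of $\partial_T(U')$ is incident with a split cell or corresponds to an edge of $\partial_F(U)$ between two cells.
Thus $|\partial_T(U')|\le3|\partial_F(U)|\le12D$.
At most $4D$ cells are split, so $\bigl|\mu(U)-2|U'|\bigr|\le8D$, and therefore $\bigl||U'|-\tau\bigr|\le5D$.
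By Lemma~\ref{lem:rigid}, either $12D\ge s$ or $5D\ge4^s$.
In both cases $D\ge s/12$.
\end{proof}

The coordinates of the lottery profile in this proof may be very different.
To obtain a gap in the satisfaction level, we equalize them with items from another part of the graph.

\begin{lemm}\label{lem:pad}
Let $W\neq\emptyset$ and $I$ be anticomplete vertex sets of $G$, where $I$ is independent and $|I|\ge k$.
Then $\gap_k(G)\ge\varepsilon\cdot\df_k(G[W])$, where $\varepsilon=\min\{1,\lfloor|I|/k\rfloor/|W|\}$.
\end{lemm}

\begin{proof}
Let $m=\lfloor|I|/k\rfloor$ and choose disjoint sets $I_1,\dots,I_k\subseteq I$ of size $m$.
Consider profit functions $p_j\colon W\to[0,1]$ and a lottery profile $q$ for $G[W]$.
Give agent $j$ profit $\varepsilon p_j(v)$ for $v\in W$, profit $1-\varepsilon q_j/m\in[0,1]$ for each vertex of $I_j$, and zero profit elsewhere.
Adding $I_j$ to the bundle of agent $j$ in every outcome of the lottery gives each agent expected profit $m$.
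So some partial $k$-coloring $X$ of $G$ has satisfaction level at least $m-\gap_k(G)$.
It satisfies $\varepsilon p_j(X_j\cap W)\ge\varepsilon q_j-\gap_k(G)$ for all $j$.
\end{proof}

It remains to find skeletons, together with room for these additional items.

\begin{lemm}\label{lem:find}
Let $h\ge1$ and let $r$ be sufficiently large in terms of $h$.
Let $G$ be a subdivision of $T_{2r}$, the line graph of such a subdivision, or an ample $(r,r)$-constellation.
Then $G$ contains an $h$-skeleton $F$ and an independent set $I$ anticomplete to $V(F)$ with $|I|\ge|V(F)|/8$.
\end{lemm}

\begin{proof}
Let $T^+$ be $T_{h+1}$ with a new leaf attached above the root.
Its vertices of degree $3$ form a copy of $T_h$.
By using only every second level, we find in any subdivision of $T_{2h+4}$ a subtree $R$ obtained from $T^+$ by subdividing every edge at least once.
We call the paths of $R$ that replace edges of $T^+$ \emph{threads}.

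For $2r\ge2h+5$, a subdivision of $T_{2r}$ contains two anticomplete subtrees of this kind, and their edge sets are anticomplete in the line graph.
In the first two cases it therefore suffices to construct an $h$-skeleton in $R$ and in its line graph, respectively.
We then take the smaller of the two skeletons obtained as $F$, and the largest of the sets $C,A_1,A_2$ of the other as $I$.

\paragraph{Subdivided trees.}
Take $F=R$, let $(C,A_1)$ be its bipartition, and let $A_2=\emptyset$.
There are no switches.
The cell $V_t$ of a vertex $t$ of degree $3$ consists of $t$ and the vertices of degree at most $2$ on the thread above $t$.
If $t$ is a leaf of $T_h$, we add the two threads below $t$.
Every cell contains an edge, and hence a vertex of $C$.

\paragraph{Line graphs.}
Color the edges of $R$ properly with the colors $C,A_1,A_2$ so that each thread alternates between $C$ and one other color.
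This can be done from the top down: any color on the first edge of a thread extends to such an alternation, and at a vertex of degree $3$ the two lower edges receive the two unused colors.
Obtain $F$ from the line graph of $R$ by deleting, in each triangle, the edge between $A_1$ and $A_2$.
Then $F$ is a tree and each of its edges has an end in $C$.
Its maximum degree is at most $3$, because no two vertices of degree $3$ are adjacent in $R$.
The switches are exactly the $C$-colored edges at vertices of degree $3$.

The cell $V_t$ consists of the three edges at $t$, together with those edges of the thread above $t$ that meet no vertex of degree $3$.
If $t$ is a leaf of $T_h$, we add the edges of the two threads below $t$.
Each cell is connected in $F$ and contains exactly one switch, and contracting the cells gives $T_h$.

\paragraph{Constellations.}
Let $N=|V(T_h)|$ and $r\ge N+N4^N$.
Set aside the $N$ longest paths of $G-S$, and let $m$ be their total number of vertices.
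Take two disjoint subsets of $S$ of size $2N$.
No vertex has neighbors in both.
So for one of them, say $S_0$, at least $m/2$ of the vertices set aside have no neighbor in $S_0$.
Among these vertices choose an independent set $I$ with $|I|\ge m/4$.

For each remaining path $P$, one side $C_P$ of its bipartition contains neighbors of at least $N$ vertices of $S_0$.
By the pigeonhole principle, there are distinct vertices $x_t\in S_0$ and distinct remaining paths $P_t$, indexed by $t\in V(T_h)$, such that each $x_t$ has a neighbor in $C_{P_u}$ for every $u$.

If $t$ has parent $t'$, choose neighbors $y_t,z_t\in C_{P_t}$ of $x_t$ and $x_{t'}$, respectively.
Put into $F$ the edge $x_ty_t$, the subpath of $P_t$ from $y_t$ to $z_t$, and the edge $z_tx_{t'}$.
The cell $V_t$ consists of $x_t$ and this subpath.
If $t$ is the root, put into $F$ one edge $x_ty_t$ with $y_t\in C_{P_t}$, and let $V_t=\{x_t,y_t\}$.

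Let $A_1$ be the set of all $x_t$, let $C$ be the set of vertices of $F$ lying in some $C_{P_t}$, and let $A_2$ be the rest of $V(F)$.
These sets are independent in $G$, every edge of $F$ meets $C$, and $F$ has maximum degree at most $3$.
Only $y_t$ and $z_t$ can be switches in $V_t$.
Thus $F$ is an $h$-skeleton.
Its vertex set is anticomplete to $I$, and $|V(F)|\le N+m\le2m\le8|I|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that (a) holds with a function $f$.
Every $2k$-colorable graph $H\in\mathcal G$ has $\pin(H)\le\pw(H)+1\le f(2k)+1$.
By Theorem~\ref{thm:upper}, $\df_k(G)\le4k(f(2k)+1)$ for all $G\in\mathcal G$, which gives (b).
Since $\gap_k\le\df_k$, (b) implies (c).

Now suppose that (a) fails, and fix $k\ge2$.
For some $c$, the graphs in $\mathcal G$ with clique number at most $c$ have unbounded pathwidth.
Choose an integer $s\ge k$, let $h=4s+4$, and choose $r\ge\max\{c,2ks\}$ large enough for Lemma~\ref{lem:find}.
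The class $\mathcal G$ contains one of the graphs $G$ listed in Theorem~\ref{thm:chs} other than $K_{r+1}$.

If $G=K_{r,r}$, then $\gap_k(G)\ge s/2$ by Lemma~\ref{lem:biclique}.
Otherwise take $F$ and $I$ from Lemma~\ref{lem:find}.
We have $|V(F)|\ge|V(T_h)|\ge8k$, so $|I|\ge k$ and $\lfloor|I|/k\rfloor\ge|V(F)|/(16k)$.
Lemmas~\ref{lem:skeleton} and~\ref{lem:pad} give
\[
\gap_k(G)\ \ge\ \frac{\df_k(G[V(F)])}{16k}\ \ge\ \frac{\df_2(G[V(F)])}{16k}\ \ge\ \frac{s}{960k}.
\]
Since $s$ can be arbitrarily large, (c) fails.
\end{proof}

\section{Graphs of bounded tree-independence number and other classes}\label{sec:tight}

We now show that the upper bounds of Section~\ref{sec:path} have the right dependence on all parameters, including the number of agents.

\begin{theorem}\label{thm:tight}
Let $k\ge2$, $\ell\ge1$, and $n\ge(8k\ell)^6$ be integers.
The maximum of $\df_k(G)$ over graphs $G$ with at most $n$ vertices is
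\begin{enumerate}[label=(\roman*)]
\item $\Theta(k\ell)$ among graphs with $\pin(G)\le\ell$, and $\Theta(k)$ among interval graphs;
\item $\Theta(k\ell\log n)$ among graphs with $\tin(G)\le\ell$, and $\Theta(k\log n)$ among forests and among chordal graphs;
\item $\Theta(\sqrt{kn})$ among planar graphs;
\item $\Theta(n)$ among convex bipartite graphs and among graphs of clique-width at most $2$.
\end{enumerate}
\end{theorem}

The first three lower bounds come from one construction.
Agent $k$ competes with each of the other agents in a separate copy of a rigid graph, and her losses in the copies add up.

For a graph $H$, define $H^{(\ell)}$ as follows.
It has an independent \emph{block} of $\ell$ items for every vertex and for every edge of $H$.
The blocks of a vertex $v$ and an edge $e$ are completely joined when $v\in e$, and there are no other edges.
In particular, $H^{(1)}$ is $H$ with every edge subdivided once.

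\begin{lemm}\label{lem:many}
Let $k\ge2$ and $s,\ell\ge1$.
Let $H$ be a connected $(s,g)$-rigid graph with $N\ge2$ vertices and maximum degree at most $4$, where $g\ge ks$.
The disjoint union $G$ of $k-1$ copies of $H^{(\ell)}$ has at most $3k\ell N$ vertices and satisfies $\df_k(G)\ge(k-1)\ell s/10$.
\end{lemm}

\begin{proof}
Let $m=|E(H)|$. The size bound follows from $m\le2N$.
Let $\tau$ be the target of $H$ and put $\eta=s/g\le1$.
Agent $j<k$ has profit $1$ for each item in a vertex block of copy $j$, and zero profit elsewhere.
In every copy, agent $k$ has profit $(\deg_H(v)+\eta)/5$ for each item in the block of a vertex $v$, and profit $2/5$ for each item in an edge block.

With probability $\tau/N$, give all vertex blocks to agent $k$.
Otherwise give her all edge blocks, and give the vertex blocks of copy $j$ to agent $j$.
The resulting lottery profile is
\[
q_j=\ell(N-\tau)\quad(j<k),\qquad q_k=(k-1)\,\frac{\ell}{5}\,(2m+\eta\tau).
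\]
Let $X$ be a partial $k$-coloring.
If some agent $j<k$ gets less than $q_j-\ell g/2$, her loss already exceeds the claimed bound.
So assume that this does not happen.

Fix a copy $j$, and let $\ell a$ be the number of items of $X_k$ in its vertex blocks.
By our assumption on agent $j$, we have $a\le\tau+g/2$.
Let $U$ be the set of vertices of $H$ whose blocks in this copy meet $X_k$, so that $a\le|U|$.
Agent $k$ can use an edge block only if the edge has no end in $U$, and
\[
\sum_{v\in U}\deg_H(v)+2|E(H-U)|=2m-|\partial_H(U)|.
\]
She misses $\ell(|U|-a)$ items in the blocks of $U$, and all degrees are at least $1$.
Her profit from the copy is therefore at most
\[
\frac\ell5\bigl(2m-|\partial_H(U)|-(|U|-a)+\eta a\bigr)=\frac\ell5\,(2m+\eta\tau-\beta),
\]
where $\beta=|\partial_H(U)|+(|U|-a)+\eta(\tau-a)$.
The first two terms of $\beta$ are nonnegative, and the third is at least $-s/2$.
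By rigidity, one of the following cases occurs.
\begin{itemize}
\item $|\partial_H(U)|\ge s$.
\item $|U|\ge\tau+g$, and then $|U|-a\ge g/2\ge s$.
\item $|U|\le\tau-g$, and then $\eta(\tau-a)\ge s$.
\end{itemize}
In each case $\beta\ge s/2$.
Summing over the copies gives $p_k(X_k)\le q_k-(k-1)\ell s/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The upper bounds follow from Theorem~\ref{thm:upper}, Corollary~\ref{cor:upper}, and $\df_k(G)\le n$.
For the lower bounds, note that if $H$ is a tree, then $H^{(\ell)}$ has a tree decomposition whose bags are unions of two adjacent blocks.
Each bag induces $K_{\ell,\ell}$, so $\tin(H^{(\ell)})\le\ell$.
If $H$ is a path, this can be taken to be a path decomposition.

(i) The path on $2k$ vertices is $(1,k)$-rigid with target $k$.
Lemma~\ref{lem:many} gives a graph with at most $6k^2\ell\le n$ vertices and defect at least $(k-1)\ell/10$.
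For $\ell=1$ it is a disjoint union of paths, and hence an interval graph.

(ii) Let $s=\lfloor(\log n)/6\rfloor$ and $H=T_{4s+4}$.
Then $2^s\ge k$, so $4^s\ge ks$.
Lemmas~\ref{lem:rigid} and~\ref{lem:many} give a graph with at most $96k\ell\cdot16^s\le96k\ell\,n^{2/3}\le n$ vertices and defect at least $(k-1)\ell s/10$.
For $\ell=1$ it is a forest.

(iii) Let $s=\lfloor\sqrt{n/(24k)}\rfloor$, so that $s\ge k$, and let $H$ be the grid with $s$ rows and $8s$ columns.
If $|\partial_H(U)|<s$, then some row contains no cut edge, and all but fewer than $s$ columns lie entirely on the same side as that row.
Thus $|U|<s^2$ or $|U|>7s^2$, and $H$ is $(s,3s^2)$-rigid with target $4s^2$.
Lemma~\ref{lem:many} with $\ell=1$ gives a planar graph with at most $24ks^2\le n$ vertices and defect at least $(k-1)s/10$.

(iv) Complete bipartite graphs are convex bipartite and have clique-width at most $2$.
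For $m=\lfloor n/4\rfloor$, Lemma~\ref{lem:biclique} gives $\df_k(K_{2m,2m})\ge\gap_2(K_{2m,2m})\ge m/2$.
\end{proof}

\section{Bipartite graphs}\label{sec:bip}

Theorem~\ref{thm:tight} concerns the worst graph in a class.
For bipartite conflict graphs we can estimate the defect of every individual graph.

\begin{theorem}\label{thm:bip}
For every $k\ge2$ and every bipartite graph $G$ with $n$ vertices,
\[
\frac{\tw(G)-60}{300}\ \le\ \df_k(G)\ \le\ 4k(\tw(G)+1)(\log n+1).
\]
\end{theorem}

A set $Z$ of vertices of an $m$-vertex graph is a \emph{balanced separator} if the other vertices can be split into two anticomplete sets of size at most $2m/3$ each.
Dvo\v{r}\'ak and Norin~\cite{DN} proved that if every subgraph of $G$ has a balanced separator of size at most $a$, then $\tw(G)\le15a$.
It suffices to check this condition for induced subgraphs.

\begin{proof}
The upper bound follows from Corollary~\ref{cor:upper}, since $\tin(G)\le\tw(G)+1$.
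For the lower bound, let $D=\df_2(G)\le\df_k(G)$.
Let $H$ be an induced subgraph with $m$ vertices and sides $L,R$, where $|L|\ge|R|$.
Give two agents profit $1$ on $L$ and profit $1/2$ on $R$.
The uniform lottery over $(L,R)$ and $(R,L)$ gives each of them $|L|/2+|R|/4$.
So some partial $2$-coloring $(X_1,X_2)$ of $H$ gives each at least $|L|/2+|R|/4-D$.

The uncolored vertices have total profit at most $2D$, so there are at most $4D$ of them.
The colored vertices form two anticomplete sets,
\[
(X_1\cap L)\cup(X_2\cap R)\qquad\text{and}\qquad(X_2\cap L)\cup(X_1\cap R).
\]
Moreover, $|X_i\cap L|\ge|L|/2-|R|/4-D\ge m/8-D$ for $i=1,2$.
Each of the two sets therefore has at most $7m/8+D$ vertices.
Delete the uncolored vertices and up to $\lceil D\rceil$ vertices of the larger set.
With at most $5D+1$ deletions, we have left only components with at most $7m/8$ vertices.

Repeat this step on the component with more than $2m/3$ vertices, as long as there is one.
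Since $(7/8)^4<2/3$, four steps in total suffice.
Components of size at most $2m/3$ can be grouped into two sets of size at most $2m/3$.
Hence $H$ has a balanced separator of size at most $20D+4$, and $\tw(G)\le300D+60$.
\end{proof}

\section{Conclusions}

We have shown that, for any fixed number $k\ge2$ of agents, lotteries can be replaced by single allocations at a bounded loss on exactly those hereditary classes that have clique-bounded pathwidth.
The three families for which profit profiles were computed in~\cite{C2} all lie outside this range, but to different degrees.
The worst-case loss is logarithmic for bounded tree-independence number, and linear for convex bipartite graphs and for clique-width two.

Two questions remain open.
First, for which hereditary classes is $\df_k$ bounded independently of $k$, as it is without conflicts?
The proof of Theorem~\ref{thm:tight} shows that such a class cannot contain all paths.
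Second, our lower bound for general graphs inherits the constants of Theorem~\ref{thm:chs}.
Is the pathwidth of a graph of bounded clique number bounded by a polynomial in its two-agent defect?

\begin{thebibliography}{99}

\bibitem{Ah}
R.~Aharoni, N.~Alon, E.~Berger, M.~Chudnovsky, D.~Kotlar, M.~Loebl, and R.~Ziv.
\newblock Fair representation by independent sets.
\newblock In {\em A Journey Through Discrete Mathematics}, pages 31--58. Springer, 2017.

\bibitem{BBGS}
A.~Berger, V.~Bonifaci, F.~Grandoni, and G.~Sch\"afer.
\newblock Budgeted matching and budgeted matroid intersection via the gasoline puzzle.
\newblock {\em Mathematical Programming}, 128:355--372, 2011.

\bibitem{Awe}
K.~Be\v{s}ter~\v{S}torgel, C.~Dallard, V.~Lozin, M.~Milani\v{c}, and V.~Zamaraev.
\newblock Awesome graph parameters.
\newblock {\em arXiv:2511.05285}, 2025.

\bibitem{BD}
I.~Bez\'akov\'a and V.~Dani.
\newblock Allocating indivisible goods.
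\newblock {\em ACM SIGecom Exchanges}, 5(3):11--18, 2005.

\bibitem{Bod}
H.~L. Bodlaender.
\newblock A partial $k$-arboretum of graphs with bounded treewidth.
\newblock {\em Theoretical Computer Science}, 209:1--45, 1998.

\bibitem{BCKM}
E.~Budish, Y.-K. Che, F.~Kojima, and P.~Milgrom.
\newblock Designing random allocation mechanisms: theory and applications.
\newblock {\em American Economic Review}, 103(2):585--623, 2013.

\bibitem{C1}
N.~Chiarelli, M.~Krnc, M.~Milani\v{c}, U.~Pferschy, N.~Piva\v{c}, and J.~Schauer.
\newblock Fair allocation of indivisible items with conflict graphs.
\newblock {\em Algorithmica}, 85:1459--1489, 2023.

\bibitem{C2}
N.~Chiarelli, M.~Krnc, M.~Milani\v{c}, U.~Pferschy, and J.~Schauer.
\newblock Fair allocation algorithms for indivisible items under structured conflict constraints.
\newblock {\em arXiv:2308.09399}, 2023.

\bibitem{CHS}
M.~Chudnovsky, S.~Hajebi, and S.~Spirkl.
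\newblock Induced subgraphs and tree decompositions XVIII. Obstructions to bounded pathwidth.
\newblock {\em arXiv:2412.17756}; published version of September 2026.

\bibitem{CES}
B.~Cookson, S.~Ebadian, and N.~Shah.
\newblock Constrained fair and efficient allocations.
\newblock {\em arXiv:2411.00133}, 2024.

\bibitem{BJM}
M.~de~Berg, B.~M.~P. Jansen, and D.~Mukherjee.
\newblock Independent-set reconfiguration thresholds of hereditary graph classes.
\newblock {\em Discrete Applied Mathematics}, 250:165--182, 2018.

\bibitem{DN}
Z.~Dvo\v{r}\'ak and S.~Norin.
\newblock Treewidth of graphs with balanced separations.
\newblock {\em Journal of Combinatorial Theory, Series B}, 137:137--144, 2019.

\bibitem{Eq}
S.~Equbal, R.~Gurjar, A.~Igarashi, Y.~Kumar, P.~Manurangsi, S.~Nath, R.~Saxena, R.~Vaish, and H.~Yoneda.
\newblock Fair allocation under conflict constraints.
\newblock {\em arXiv:2605.09930}, 2026.

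\bibitem{GRSZ}
F.~Grandoni, R.~Ravi, M.~Singh, and R.~Zenklusen.
\newblock New approaches to multi-objective optimization.
\newblock {\em Mathematical Programming}, 146:525--554, 2014.

\bibitem{HR}
C.~R. Hobby and J.~R. Rice.
\newblock A moment problem in $L_1$ approximation.
\newblock {\em Proceedings of the American Mathematical Society}, 16:665--670, 1965.

\bibitem{HY}
P.~Hrube\v{s} and A.~Yehudayoff.
\newblock On isoperimetric profiles and computational complexity.
\newblock In {\em Proceedings of ICALP 2016}, volume~55 of {\em LIPIcs}, 2016.

\bibitem{HH}
H.~Hummel and M.~L. Hetland.
\newblock Fair allocation of conflicting items.
\newblock {\em Autonomous Agents and Multi-Agent Systems}, 36, 2022.

\bibitem{LT}
R.~J. Lipton and R.~E. Tarjan.
\newblock Applications of a planar separator theorem.
\newblock {\em SIAM Journal on Computing}, 9(3):615--627, 1980.

\bibitem{LSV}
L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi.
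\newblock Discrepancy of set-systems and matrices.
\newblock {\em European Journal of Combinatorics}, 7(2):151--160, 1986.

\end{thebibliography}

\end{document}
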